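# A Simple Analysis of Two-Round Belief Propagation for Graph Partition Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Onsjö and Watanabe proved that two rounds of a simplified belief propagation recover a planted bisection with high probability. We give a short, self-contained proof of their theorem. Up to a positive factor and one bounded term, the final belief of a vertex is a sum of independent products, so a single exponential moment estimate suffices. The proof has no conditioning and treats both sides of the bisection and all parameter values at once. It gives an explicit constant and a somewhat stronger bound, and their second theorem, on inexact parameters, follows with no further estimate.

## 1 Introduction

We give a simple proof of the main theorem of Onsjö and Watanabe [OW05]. The theorem concerns `PartByPseudoBP2`, their deterministic linear time algorithm for the Most Likely Partition and Graph Bisection problems. It bounds the probability that this algorithm finds a partition planted in a random graph.

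We begin with the *planted solution model*. Let $V=\{1,\dots,2n\}$ and $0<r<p<1$. The *planted solution* is the classification $c^*$ with $c^*(i)=+1$ for $i\le n$ and $c^*(i)=-1$ for $i>n$. Each pair $\{i,j\}$ of distinct vertices becomes an edge independently, with probability $p$ if $c^*(i)=c^*(j)$ and with probability $r$ otherwise. The algorithm, stated in Section 2, receives the graph and two parameters, and it succeeds if it outputs $c^*$.

**Theorem 1.** Let $n\ge1$ and $0<r<p<1$, and draw a graph from the planted solution model. If `PartByPseudoBP2` is run on it with parameters $p$ and $r$, then

$$\Pr[\text{ the output is } c^*\,]\;\ge\;1-2n\cdot\exp\left(-\frac{n}{64}\cdot\frac{(p-r)^4}{p^2(1-r)^2}\right).$$

Theorem 1 of [OW05] gives the bound $1-2n\exp(-\epsilon_1 n(p-r)^4/p^2)$ for an unspecified constant $\epsilon_1$. (Its statement has the misprint $p-4$ for $p-r$.) Since $1-r<1$, that bound follows with $\epsilon_1=1/64$.

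The algorithm needs to know only the sum of the two probabilities.

**Theorem 2.** Let $0<r<p<1$ and $0<\widetilde r<\widetilde p<1$, with $\widetilde p+\widetilde r=p+r$. On every graph, `PartByPseudoBP2` gives the same output with parameters $\widetilde p,\widetilde r$ as with $p,r$. In particular, the bound of Theorem 1 also holds for the run with $\widetilde p,\widetilde r$.

This gives Theorem 2 of [OW05] with $\epsilon_2=1/64$, and it removes the hypothesis $p-r\le\widetilde p-\widetilde r<(5/4)(p-r)$ made there.

### 1.1 Related Works

The proof in [OW05] divides the vertices into four sets, according to their planted side and their adjacency to vertex 1. It expresses a belief through six counts, four of which are sums over these random sets. It then expands the belief in six deviation parameters and controls them by Chernoff bounds, conditioning on the sets where necessary. This is written out for $p+r\le1$ and $c^*(i)=+1$, and a further perturbation calculation handles inexact parameters. We group the terms by the intermediate vertex instead, which makes all of these steps unnecessary.

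Onsjö and Watanabe returned to this approach in [OW06, OW09]. Yamamoto and Watanabe [YW07] observed that the algorithm without thresholding is the power method, and our Claim 1 is an explicit two-round form of that observation. (For these three papers we rely on the abstracts.)

The probabilistic ideas we use are also known. Mossel, Neeman and Sly [MNS18] weight a path by the product of its centered edge indicators, and use the correlation of this weight with the labels of the endpoints. They study paths of logarithmic length in sparse graphs; our sum is their statistic for length two. Concentrating a sum over the intermediate vertex and taking a union bound is the usual way to analyze algorithms that count common neighbors; see Chen and Xu [CX16], whose recovery conditions also involve the quantity $p(1-r)$. Our tail estimate is the standard argument behind Bernstein's inequality [BLM13].

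Our contribution is to show that these ideas apply directly to `PartByPseudoBP2` and give both theorems of [OW05] in full. No result from the cited works is used in the proofs.

## 2 The Algorithm

Figure 1 states `PartByPseudoBP2` as it is defined for analysis at the start of Section 3 of [OW05]. Here $N(i)$ is the set of neighbors of $i$, and $\mathrm{sg}(z)\in\{-1,0,+1\}$ is the sign of $z$. From its parameters $0<r<p<1$, the algorithm computes the weights and thresholds

$$h_+=\frac{p-r}{p+r},\qquad h_-=\frac{p-r}{2-p-r},\qquad \mathrm{th}_+=\frac1{h_+}\ln\frac pr,\qquad \mathrm{th}_-=\frac1{h_-}\ln\frac{1-r}{1-p}.$$

Note that $0<h_\pm<1$. The function $\mathrm{Th}_\pm(z)=\mathrm{sg}(z)\min(|z|,\mathrm{th}_\pm)$ truncates $z$ to $[-\mathrm{th}_\pm,\mathrm{th}_\pm]$. The initial value $\theta$ is any number with $0<\theta<\min(\mathrm{th}_+,\mathrm{th}_-)$. A *round* performs, simultaneously for all $i\in V$, the update

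$$x_i\;\leftarrow\;\sum_{j\in N(i)}h_+\mathrm{Th}_+(x_j)\;-\sum_{j\notin N(i)}h_-\mathrm{Th}_-(x_j).\tag{1}$$

```
program PartByPseudoBP2(G, p, r);
begin
  x_1 ← θ;  x_i ← 0 for all i ≠ 1;
  perform one round;
  x_1 ← 0;
  perform one round;
  output (+1, sg(x_2), ..., sg(x_2n));
end-program
```

*Figure 1: The two-round algorithm of Onsjö and Watanabe*

**A Remark on the Definition.** Figure 1 of [OW05] prints $z$ for $|z|$ in $\mathrm{Th}_\pm$; the derivation and analysis there use truncation, as we do. Also, the second sum in (1) includes $j=i$. Our proof is equally valid if this term is left out.

## 3 Analysis of `PartByPseudoBP2`

Let $E_{ij}$ be 1 if $\{i,j\}$ is an edge and 0 otherwise; in particular $E_{ii}=0$. Define

$$q=\frac{p+r}2,\qquad d=\frac{p-r}2,\qquad v=p(1-r),\qquad A_{ij}=E_{ij}-q.$$

Then $|A_{ij}|\le1$ and $v\ge p-r=2d$. We first determine what the algorithm computes.

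**Claim 1.** Let $K=h_++h_-$. On every graph, the final belief of each vertex $i\ne1$ is

$$x_i\;=\;\theta K^2\sum_{j\ne1}A_{ij}A_{j1}.\tag{2}$$

**Proof.** We have $h_+=d/q$ and $h_-=d/(1-q)$, so $h_+=K(1-q)$ and $h_-=Kq$. If all $|x_j|\le\theta$, nothing is truncated, and (1) therefore reads $x_i\leftarrow K\sum_jA_{ij}x_j$. Thus the first round gives $x_j=\theta KA_{j1}$, which is $\theta h_+$ or $-\theta h_-$. These values are again at most $\theta$ in absolute value, so the second round, with $x_1=0$, gives (2). □

**Claim 2.** For $i\ne j$, we have $\mathrm E[A_{ij}]=c^*(i)c^*(j)\,d$ and $\mathrm E[A_{ij}^2]\le v$.

**Proof.** The pair $\{i,j\}$ is an edge with probability $s=q+c^*(i)c^*(j)\,d$. This gives the mean, and also $\mathrm E[A_{ij}^2]=s(1-s)+d^2$. Since $s$ is $p$ or $r$, the difference $v-s(1-s)$ is $p(p-r)$ or $(1-r)(p-r)$. Both are at least $(p-r)^2\ge d^2$. □

**Proof of Theorem 1.** Vertex 1 is always classified correctly. Fix $i\ne1$, and for the $2n-2$ vertices $j\notin\{1,i\}$ put

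$$Z_j=c^*(i)\,A_{ij}A_{j1}.$$

The pairs $\{i,j\}$ and $\{j,1\}$ occurring here are all distinct. Hence the $Z_j$ are independent, and so are the two random factors of each $Z_j$. By Claim 2 and $c^*(1)=+1$,

$$\mathrm E[Z_j]=d^2,\qquad \mathrm E[Z_j^2]\le v^2,\qquad |Z_j|\le1.$$

The only other term of the sum in (2), the one with $j=i$, has absolute value at most 1. So if $i$ is misclassified, that is, if $c^*(i)x_i\le0$, then $\sum_jZ_j\le1$.

To bound the probability of this event, let

$$\lambda=\frac{d^2}{2v^2}\le\frac18,\qquad t=\frac{d^4}{4v^2}=\frac{(p-r)^4}{64\,p^2(1-r)^2}\le\frac1{64}.$$

Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we have

$$\mathrm E[e^{-\lambda Z_j}]\;\le\;1-\lambda d^2+\lambda^2v^2\;=\;1-t\;\le\;e^{-t}.$$

Markov's inequality, independence, and $\lambda+2t<\ln2$ now give

$$\Pr\Big[\sum_jZ_j\le1\Big]\;\le\;e^{\lambda}\prod_j\mathrm E[e^{-\lambda Z_j}]\;\le\;e^{\lambda-(2n-2)t}\;\le\;2e^{-2nt}.$$

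By the union bound over $i$, the algorithm fails with probability $f\le4ne^{-2nt}$. As $f\le1$, we conclude that $f\le\sqrt f\le2ne^{-nt}$. □

**Proof of Theorem 2.** By Claim 1, the output at $i\ne1$ is the sign of $\sum_{j\ne1}(E_{ij}-q)(E_{j1}-q)$. This involves the parameters of the run only through their average $q$, which is the same for both runs. □

## 4 Concluding Remarks

For unknown parameters, [OW05] estimates $p+r$ from the number of edges and then tries $\mathcal O(\log n)$ guesses for $p-r$. Theorem 2 shows that all guesses giving valid parameters return the same partition, so one guess is enough. Like Theorem 2 of [OW05], our probability bound assumes that the sum is exact. We have not analyzed the error in estimating it.

The experiments in [OW05] showed worse performance at $p=0.6$ than at $p=0.3$ or $p=0.9$, although the bound proved there, for fixed $p-r$, is weakest as $p$ approaches 1. Our bound is weakest where $p(1-r)$ is largest, namely at $p+r=1$. This agrees qualitatively with those experiments. They use bipartite graphs and more rounds, however, and our proof does not cover them. From the third round on, different paths share edges and truncation may occur.
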